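\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3truecm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ou}{{\oplus}u}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator*{\essinf}{ess\,inf}

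\title[The entropic limit with three or more marginals]{The variational limit of entropic optimal transport with three or more marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the $\Gamma$-limit of entropic optimal transport with $N$ marginals, as the regularization vanishes, for every nonnegative Borel cost which is finite almost everywhere. The limit is the transport functional of a relaxed cost plus a nonlocal term. This term is at most $2\tau\log(N-1)$ when the conditional medians of the cost have total tail $\tau/t$. The bound is attained, and it gives the exact summability threshold for the consistency of the regularization. With three or more Gaussian marginals and a smooth cost, the entropic plans can stay away from all optimal plans. For three particles with a smooth pair interaction the limit need not be a transport problem at all: on a Hilbert cube of optimal plans it can be any nonnegative convex lower semicontinuous function. The entropic potentials, in contrast, always converge in measure along subsequences.
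\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$ Polish spaces $X_1,\dots,X_N$, Borel probability measures $\rho_1,\dots,\rho_N$ on them, and a Borel cost $c:X\to[0,+\infty]$ on $X:=X_1\times\dots\times X_N$. We write $P:=\rho_1\otimes\dots\otimes\rho_N$ and $P^i:=\bigotimes_{j\ne i}\rho_j$. The set $\Pi$ of plans with marginals $\rho_1,\dots,\rho_N$ is compact and metrizable for the weak topology. For $\eps>0$ and $\gamma\in\Pi$ put
\[
\cC_\eps(\gamma):=\int_X c\,d\gamma+\eps\cH(\gamma|P),
\]
where $\cH(\gamma|P):=\int\log\frac{d\gamma}{dP}\,d\gamma$ if $\gamma\ll P$, and $\cH(\gamma|P):=+\infty$ otherwise. The problem
\begin{equation}\label{EOT}\tag{EOT}
\min_{\gamma\in\Pi}\cC_\eps(\gamma)
\end{equation}
is the standard computable substitute for the multi-marginal transport problem
\begin{equation}\label{OT}\tag{OT}
\inf_{\gamma\in\Pi}\int_X c\,d\gamma .
\end{equation}
We ask which problem \eqref{EOT} really approximates as $\eps\to0$.

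For two marginals, convergence to \eqref{OT} is proved in \cite{Leo,CDPS} for the quadratic cost. Continuous costs dominated by a sum of integrable functions are treated in \cite{Nutz,NW}, where the potentials are also shown to be compact in $L^1$. For any continuous cost, the cluster points of the entropic plans are cyclically monotone \cite{BGN}, although the plans need not converge \cite{Gwo}. With more marginals, convergence is known for repulsive costs \cite{GKR} and, with rates, for regular costs on compact sets \cite{NP}.

For a discontinuous cost the limit can differ from \eqref{OT}, because $\cC_\eps$ does not see $P$-null sets \cite{NW}. The recent preprint \cite{Int} studies integrable two-marginal costs through a formulation with the same invariance. Our starting point is the work of Brizzi, De Pascale and Kausamo \cite{BDK}, who propose that for any $N$ the limit is still a transport problem, for a regularized cost. They take $c$ lower semicontinuous, assume that the conditional means $\int c\,dP^i$ are bounded, and use $\tilde c(x):=\sup_{r>0}\essinf_{B_r(x)}c$. A first observation is that balls are not enough to define the regularization.

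\begin{example}\label{ex:balls}
Let $N=2$ and let both marginals be the Lebesgue measure on $[0,1]$. Let $U\subset(0,1)$ be open and dense, of measure $\frac12$, with components $I_k$. Put $c=0$ on the closed set $\{x_1=x_2\}\cup\bigcup_k\bar I_k\times\bar I_k$ and $c=1$ elsewhere. Then $c$ is bounded and lower semicontinuous, and $\tilde c=0$ on the diagonal, so $\min_\Pi\int\tilde c\,d\gamma=0$. But $c=1$ a.e.\ on $([0,1]\setminus U)\times[0,1]$, so $\cC_\eps\ge\frac12$ for all $\eps$. Hence \cite[Proposition 4.4 and Theorem 4.8]{BDK} do not hold as stated. The step which fails is the approximation of admissible potentials by continuous admissible ones.
\end{example}

The remedy is to use \emph{boxes}, that is, products of Borel sets. We denote by $\hat c$ the largest function which is at most $c$ $P$-a.e.\ and whose strict superlevel sets are countable unions of boxes. It is well defined up to a set which is null for every plan, and $\hat c=c$ if $c$ is continuous (Appendix \ref{app}).

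This paper is about a second obstruction, which appears only for $N\ge3$ and which no regularization of the cost can remove. Our sole assumption is
\begin{equation}\label{H}\tag{$H$}
c<+\infty\quad P\text{-a.e.},\qquad \cF:=\{\sigma\in\Pi:\cC_1(\sigma)<+\infty\}\ne\emptyset .
\end{equation}
If $\cF$ is empty then $\cC_\eps\equiv+\infty$ and there is nothing to study. We do not treat costs which are infinite on a set of positive measure.

A \emph{potential} is an $N$-tuple $u$ of Borel functions $u_i:X_i\to\R$, and $\ou(x):=\sum_iu_i(x_i)$. No integrability is required. The dual problem that arises in the limit is
\begin{equation}\label{D}\tag{D}
\max_{u\in\cU}\cD(u),\qquad \cD(u):=\inf_{\sigma\in\cF}\int\ou\,d\sigma,
\end{equation}
where $\cU$ is the set of potentials with $\ou\le c$ $P$-a.e.\ and $\cD(u)>-\infty$. For $\gamma\in\Pi$ with $\int\hat c\,d\gamma<+\infty$ define
\begin{equation}\label{eq:A}
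\cA(\gamma):=\sup_{u\in\cU}\Big\{\cD(u)-\int\ou\,d\gamma\Big\},
\end{equation}
and set $\cA(\gamma):=0$ for the other plans. Integrable potentials contribute $0$ to this supremum. So $\cA$ measures how far the integral of a sum is from being determined by the laws of its terms. Finally, consider the conditional medians of the cost,
\[
m_i(x_i):=\inf\big\{s:\ P^i(c(x_i,\cdot)\le s)\ge\tfrac12\big\},
\]
and the number
\begin{equation}\label{eq:Theta}
\Theta:=\liminf_{t\to\infty}\ \sum_{i=1}^N\int_t^{(N-1)^2t}\rho_i(m_i>s)\,ds\ \in[0,+\infty].
\end{equation}
Our main result, Theorem \ref{thm:main}, is that under \eqref{H}
\begin{equation}\label{eq:main}
\Big(\Gamma\text{-}\lim_{\eps\to0}\cC_\eps\Big)(\gamma)=\int\hat c\,d\gamma+\cA(\gamma),\qquad 0\le\cA\le\Theta .
\end{equation}

\begin{example}\label{ex:Theta}
The number $\Theta$ is easy to estimate.
\begin{enumerate}
\item If $N=2$ the interval in \eqref{eq:Theta} is a point, so $\Theta=0$. If $N\ge3$, by monotonicity of the tails, $\Theta=0$ if and only if $\liminf_{t\to\infty}t\sum_i\rho_i(m_i>t)=0$.
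\item Since $\rho_i(m_i>t)\le2P(c>t)$, we have $\Theta=0$ for every $c\in L^1(P)$. This covers the assumption of \cite{BDK}.
\item Let $c=\sum_{i<j}w(x_i-x_j)$ on $(\R^d)^N$, with $w$ bounded outside each neighbourhood of $0$, and let the marginals have no atoms. Then the $m_i$ are bounded and $\Theta=0$, however strong the singularity of $w$ is.
\item If $\sum_i\rho_i(m_i>t)\sim\tau/t$, then $\Theta=2\tau\log(N-1)$.
\end{enumerate}
\end{example}

In Section \ref{sec:pot} we prove that the entropic potentials converge in measure, along subsequences, to solutions of \eqref{D}. If $c\in L^1(P)$ the convergence is in $L^1$. This improves the weak* convergence of \cite{BDK} and removes the continuity assumption from the compactness result of \cite{NW}. Section \ref{sec:sum} contains the estimate of $\cA$, and Section \ref{sec:limit} the proof of \eqref{eq:main}.

The last two sections show that $\cA$ is really there. In Section \ref{sec:sharp} we give, for each $N\ge3$, an explicit continuous cost for which the limit of the entropic values exceeds the value of \eqref{OT} by exactly $\Theta>0$. We deduce a necessary and sufficient growth condition for consistency (Corollary \ref{cor:iff}). We also obtain a smooth cost, with Gaussian marginals, for which no cluster point of the entropic plans is optimal (Corollary \ref{cor:gauss}). In Section \ref{sec:univ} we show that, already for three particles with a smooth pair interaction, $\cA$ can reproduce any nonnegative convex lower semicontinuous function on the Hilbert cube. So in general the limit is not the transport functional of any cost.

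Several ingredients come from other subjects. Simons \cite{Sim} showed that the expectation of a sum of two random variables, when it exists, depends only on their laws, and that this fails for three. Puccetti, Rigo, Wang and Wang \cite{PRWW} quantified the failure: $N$ standard Cauchy variables can add up to a constant $C$ exactly when $|C|\le\frac N\pi\log(N-1)$. Lemma \ref{lem:sum} is a variant of their estimates, and their theorem suggested the marginals of Section \ref{sec:sharp}. A related difference between two and three marginals, concerning cyclical monotonicity, was found by Petrache \cite{Pet}. The cost $\hat c$ is an almost-everywhere version of the rectified cost of Beiglb\"ock and Pratelli \cite{BP}, and countable unions of rectangles are the basis of the $\omega$-topology of \cite{EKS}.

\section{Existence and compactness of the entropic potentials}\label{sec:pot}

In Sections \ref{sec:pot}--\ref{sec:limit} we assume \eqref{H}. We write
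\[
V:=\inf_{\sigma\in\cF}\int c\,d\sigma=\lim_{\eps\to0}\min_\Pi\cC_\eps ,
\]
and we often use the entropy inequality
\begin{equation}\label{eq:DV}
\int f\,d\sigma\le\cH(\sigma|P)+\log\int e^f\,dP\qquad\text{for Borel }f\ge0 .
\end{equation}

\begin{lemma}\label{lem:equiv}
Some $\sigma_*\in\cF$ is equivalent to $P$.
\end{lemma}

\begin{proof}
Let $Z^1,\dots,Z^N$ be independent with law $\sigma_0\in\cF$. Put $Y^l:=(Z_1^{l+1},\dots,Z_N^{l+N})$, with upper indices modulo $N$. Each $Y^l$ has law $P$, so $\theta:=(1+\sum_lc(Y^l))^{-1}$ is positive almost surely. Define
\[
\sigma_*:=\frac1N\sum_{l=1}^N\mathbb E\big[\theta\,\delta_{Y^l}+(1-\theta)\,\delta_{Z^l}\big].
\]
For each $i$ the points $Y^l_i$ are a permutation of the points $Z^l_i$, so $\sigma_*\in\Pi$. Its cost is at most $1+\int c\,d\sigma_0$. Its entropy is finite because $\sigma_*\le P+\sigma_0$. Finally $P\ll\sigma_*$ because $\theta>0$.
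\end{proof}

We call a potential \emph{normalized} if $0$ is a median of each of $u_2,\dots,u_N$. This can be arranged without changing $\ou$. Part (2) of the next lemma is classical, see \cite{BL}.

\begin{lemma}\label{lem:closed}
Let $u^n$ be normalized potentials and $f_n:=\ou^n$.
\begin{enumerate}
\item If $(f_n)$ is bounded in $P$-probability, then each $(u_i^n)_n$ is bounded in $\rho_i$-probability.
\item If $f_n\to f$ $P$-a.e., with $f$ finite, then $f=\ou$ $P$-a.e.\ for some potential $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x,z$ be independent with law $P$, and let $z^i$ be $z$ with its $i$-th coordinate replaced by $x_i$. Then $u_i^n(x_i)-u_i^n(z_i)=f_n(z^i)-f_n(z)$. For $i\ge2$ the normalization gives $\rho_i(|u_i^n|>s)\le4P(|f_n|>s/2)$, and the case $i=1$ follows by subtraction. For (2), fix a typical $z$ and pass to the limit in $f_n(x)=\sum_if_n(z^i)-(N-1)f_n(z)$.
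\end{proof}

\begin{proposition}\label{prop:pot}
The problem \eqref{EOT} has a unique solution $\gamma_\eps$. There is a normalized potential $u^\eps$ such that
\[
d\gamma_\eps=e^{-s_\eps/\eps}\,dP,\qquad s_\eps:=c-\ou^\eps .
\]
For every $\sigma\in\cF$ we have $s_\eps\in L^1(\sigma)$ and
\begin{equation}\label{eq:slack}
\int s_\eps\,d\sigma\le\int c\,d\sigma-V,\qquad\int s_\eps^-\,d\sigma\le\eps\big(\cH(\sigma|P)+\log2\big).
\end{equation}
\end{proposition}

\begin{proof}
We use Csisz\'ar's results \cite[Theorems 2.1, 2.2 and 3.1]{Csi}. Let $R$ be a probability measure such that $\cH(\cdot|R)$ is finite somewhere on $\Pi$. Then $\cH(\cdot|R)$ has a unique minimizer $\bar\gamma$ in $\Pi$, one has $\cH(\sigma|\bar\gamma)+\cH(\bar\gamma|R)\le\cH(\sigma|R)$ for all $\sigma\in\Pi$, and $\log\frac{d\bar\gamma}{dR}$ is a limit in $L^1(\bar\gamma)$ of sums $\ou$.

Take $R$ proportional to $e^{-c/\eps}P$, so that $\cC_\eps$ equals $\eps\cH(\cdot|R)$ plus a constant. We obtain $\gamma_\eps$, and
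\[
\eps\cH(\sigma|\gamma_\eps)\le\cC_\eps(\sigma)-\cC_\eps(\gamma_\eps)\le\cC_\eps(\sigma)-V\qquad\text{for }\sigma\in\cF .
\]
The choice $\sigma=\sigma_*$ shows that $\gamma_\eps$ is equivalent to $P$, and Lemma \ref{lem:closed}(2) then provides $u^\eps$. As $\cH(\sigma|\gamma_\eps)$ and $\cH(\sigma|P)$ are finite, $s_\eps\in L^1(\sigma)$ and $\eps\cH(\sigma|\gamma_\eps)=\eps\cH(\sigma|P)+\int s_\eps\,d\sigma$. This gives the first inequality. The second follows from \eqref{eq:DV}, since $\int e^{s_\eps^-/\eps}dP\le1+\int e^{-s_\eps/\eps}dP=2$.
\end{proof}

The cost has no regularity from which to derive compactness. We get it instead from one fixed, almost optimal plan with a density.

\begin{theorem}\label{thm:pot}
Every sequence $\eps_n\to0$ has a subsequence along which $u_i^{\eps_n}\to u_i$ in $\rho_i$-measure for all $i$. The limit $u$ belongs to $\cU$, and
\[
\cD(u)=\max_\cU\cD=V .
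\]
If $c\in L^1(P)$, the convergence holds in $L^1(\rho_i)$.
\end{theorem}

\begin{proof}
Write $u^n$ and $s_n$ for $u^{\eps_n}$ and $s_{\eps_n}$. By \eqref{eq:slack},
\begin{equation}\label{eq:abs}
\limsup_{n\to\infty}\int|s_n|\,d\sigma\le\int c\,d\sigma-V\qquad\text{for all }\sigma\in\cF .
\end{equation}
With $\sigma=\sigma_*$ this shows that $\ou^n$ is bounded in $P$-probability. By Lemma \ref{lem:closed}, so is each $u_i^n$.

\underline{Step 1}: compactness. For an index $i$ and a rational $\lambda>0$ put
\[
h_n:=\exp(\mathrm i\lambda u_i^n),\qquad k_n:=\exp\Big(-\mathrm i\lambda\sum_{j\ne i}u_j^n\Big).
\]
Pass to a subsequence along which $k_n$ converges weakly* in $L^\infty(P^i)$, for all $i$ and $\lambda$. Let $\sigma\in\cF$ have density $p$, and set
\[
\tilde h_n(x_i):=\int e^{\mathrm i\lambda c(x_i,\cdot)}\,k_n\,p(x_i,\cdot)\,dP^i .
\]
For a.e.\ $x_i$ we have $\int p(x_i,\cdot)\,dP^i=1$. Hence $|\tilde h_n|\le1$ and $\tilde h_n$ converges a.e., so it converges in $L^1(\rho_i)$. Moreover $|h_n-e^{\mathrm i\lambda c}k_n|\le\lambda|s_n|$, which gives $\|h_n-\tilde h_n\|_{L^1(\rho_i)}\le\lambda\int|s_n|\,d\sigma$. By \eqref{eq:abs},
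\[
\limsup_{n,n'\to\infty}\|h_n-h_{n'}\|_{L^1(\rho_i)}\le2\lambda\Big(\int c\,d\sigma-V\Big).
\]
The infimum of the right-hand side over $\sigma$ is $0$, so $(h_n)$ is Cauchy in $L^1(\rho_i)$. On the set where $|u_i^n|,|u_i^{n'}|\le1/\lambda$ we have $\lambda|u_i^n-u_i^{n'}|\le\frac\pi2|h_n-h_{n'}|$. For small $\lambda$ the complement of this set has small measure, uniformly in $n,n'$. Thus $(u_i^n)$ is Cauchy in measure. Call $u_i$ its limit.

\underline{Step 2}: optimality. Let $s:=c-\ou$. By Fatou's lemma and \eqref{eq:slack}, $\int s^-d\sigma_*=0$, so $s\ge0$ $P$-a.e. By Fatou's lemma and \eqref{eq:abs}, $\int s\,d\sigma\le\int c\,d\sigma-V$ for all $\sigma\in\cF$. This says that $\cD(u)\ge V$. The inequality $\cD\le V$ on $\cU$ is clear.

\underline{Step 3}: integrable costs. Now $P\in\cF$, so $\ou^n,\ou\in L^1(P)$, and their terms are integrable by Fubini's theorem. Then $\int\ou\,d\sigma$ does not depend on $\sigma$, and equals $V$. So \eqref{eq:abs} gives $\limsup_n\|s_n\|_{L^1(P)}\le\|s\|_{L^1(P)}$, and $s_n\to s$ in $L^1(P)$ by Scheff\'e's lemma. Integrating out the other variables, we see that $u_i^n-u_i$ tends to $0$ in $L^1(\rho_i)$ up to additive constants. These constants tend to $0$ by Step 1.
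\end{proof}

\section{The integral of a sum of potentials}\label{sec:sum}

From now on $q:=N-1$ and $[s]_a^b:=\max\{a,\min\{s,b\}\}$.

\begin{lemma}\label{lem:sum}
Let $u$ be a potential and let $\sigma,\gamma\in\Pi$ satisfy $(\ou)^-\in L^1(\sigma)$ and $(\ou)^+\in L^1(\gamma)$. Then
\[
\int\ou\,d\sigma-\int\ou\,d\gamma\le\liminf_{t\to\infty}\sum_{i=1}^N\int_t^{q^2t}\rho_i(u_i>s)\,ds .
\]
\end{lemma}

\begin{proof}
The functions $f_t:=\sum_i[u_i]_{-qt}^{q^2t}$ and $g_t:=\sum_i[u_i]_{-qt}^{t}$ converge pointwise to $\ou$. At a point where some $u_i\ge q^2t$ we have $f_t\ge q^2t-q\cdot qt=0$. At the other points $f_t\ge\ou$. Likewise $g_t\le0$ where some $u_i\le-qt$, and $g_t\le\ou$ elsewhere. So $f_t\ge-(\ou)^-$ and $g_t\le(\ou)^+$, and Fatou's lemma gives
\[
\int\ou\,d\sigma-\int\ou\,d\gamma\le\liminf_{t\to\infty}\Big(\int f_t\,d\sigma-\int g_t\,d\gamma\Big).
\]
The terms of $f_t$ and $g_t$ are bounded, so the last difference can be computed from the marginals. It equals $\sum_i\int_t^{q^2t}\rho_i(u_i>s)\,ds$.
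\end{proof}

Only the upper tails of the $u_i$ enter, and these are the ones that the cost controls.

\begin{corollary}\label{cor:A}
The quantity $\cA$ in \eqref{eq:A} is well defined, and $0\le\cA\le\Theta$.
\end{corollary}

\begin{proof}
Let $u\in\cU$ and $\int\hat c\,d\gamma<+\infty$. By Theorem \ref{thm:hat}, $\ou\le\hat c$ $\gamma$-a.e., so $(\ou)^+\in L^1(\gamma)$. The choice $u=0$ gives $\cA\ge0$.

Choose $C\ge0$ with $P^i(\sum_{j\ne i}u_j\ge-C)>\frac12$ for all $i$. For a.e.\ $x_i$ the median $m_i(x_i)$ is finite, and this event meets $\{c(x_i,\cdot)\le m_i(x_i)\}$ in a set of positive measure. Since $\ou\le c$ a.e., we get $u_i\le m_i+C$ a.e. Therefore
\[
\int_t^{q^2t}\rho_i(u_i>s)\,ds\le\int_t^{q^2t}\rho_i(m_i>s)\,ds+C\rho_i(m_i>t-C),
\]
and the last term tends to $0$. For any $\sigma\in\cF$ we have $\ou\in L^1(\sigma)$ and $\cD(u)\le\int\ou\,d\sigma$. Lemma \ref{lem:sum} now gives $\cD(u)-\int\ou\,d\gamma\le\Theta$.
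\end{proof}

\section{The limit as $\eps\to0$}\label{sec:limit}

\begin{theorem}\label{thm:main}
Assume \eqref{H}. As $\eps\to0$, the functionals $\cC_\eps$ $\Gamma$-converge on $\Pi$, for the weak topology, to
\[
\cC_0(\gamma)=\int\hat c\,d\gamma+\cA(\gamma),
\]
and $0\le\cA\le\Theta$.
\end{theorem}

\begin{proof}
As $\eps\downarrow0$, $\cC_\eps$ decreases to the convex functional equal to $\int c\,d\gamma$ on $\cF$ and to $+\infty$ elsewhere. So the $\Gamma$-limit $\cC_0$ exists and is the lower semicontinuous envelope of this functional \cite[Proposition 5.7]{DM}. In view of Corollary \ref{cor:A}, and since $0\in\cU$, it remains to show that
\[
\cC_0=\sup_{u\in\cU}J_u,\qquad J_u(\gamma):=\int(\hat c-\ou)\,d\gamma+\cD(u).
\]

Let $u\in\cU$. By Theorem \ref{thm:hat}, the integrand of $J_u$ agrees with $(\hat c-\ou)^+$ almost everywhere for every plan. So $J_u$ is lower semicontinuous, by Lemma \ref{lem:lsc}. For $\sigma\in\cF$ we have $\hat c\le c$ $\sigma$-a.e.\ and $\cD(u)\le\int\ou\,d\sigma$, whence $J_u(\sigma)\le\int c\,d\sigma$. Thus $J_u\le\cC_0$.

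Conversely, by the Fenchel--Moreau theorem,
\[
\cC_0(\gamma)=\sup_{\phi\in C_b(X)}\Big\{\int\phi\,d\gamma+\inf_{\sigma\in\cF}\int(c-\phi)\,d\sigma\Big\}.
\]
Adding a constant to $\phi$ changes nothing, so we may take $\phi\ge0$. The cost $c-\phi+\sup\phi$ satisfies \eqref{H} with the same $\cF$. We apply Theorem \ref{thm:pot} to it and subtract $\sup\phi$ from $u_1$. This gives a potential $u$ with
\[
\phi+\ou\le c\quad P\text{-a.e.},\qquad\cD(u)=\inf_{\sigma\in\cF}\int(c-\phi)\,d\sigma .
\]
Then $u\in\cU$, and $\phi+\ou\le\hat c$ $\gamma$-a.e.\ by Theorem \ref{thm:hat}. Hence the expression in braces is at most $J_u(\gamma)$.
\end{proof}

\begin{corollary}\label{cor:values}
Assume \eqref{H}. Every cluster point $\gamma_0$ of $(\gamma_\eps)$ as $\eps\to0$ minimizes $\cC_0$, and
\[
\min_\Pi\int\hat c\,d\gamma\le\int\hat c\,d\gamma_0\le\lim_{\eps\to0}\min_\Pi\cC_\eps\le\min_\Pi\int\hat c\,d\gamma+\Theta .
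\]
In particular, if $\Theta=0$ the values converge to the value of the transport problem for $\hat c$, and $\gamma_0$ solves that problem. If moreover $c:X\to[0,+\infty]$ is continuous, that problem is \eqref{OT}.
\end{corollary}

\begin{proof}
On the compact space $\Pi$, $\Gamma$-convergence gives $\cC_0(\gamma_0)=\min\cC_0=V$. The rest follows from Theorems \ref{thm:main} and \ref{thm:hat}.
\end{proof}

\begin{remark}
By \eqref{eq:A}, $\cA$ vanishes on $\cF$, and it does not change when a bounded function is added to $c$. The two corrections in \eqref{eq:main} thus have different origins: $\hat c$ reflects the discontinuities of the cost, and $\cA$ its large values.
\end{remark}

\section{Sharpness of the bound}\label{sec:sharp}

We shall use the block approximation of \cite{CDPS}. Given $\gamma\in\Pi$ and countable partitions of the spaces $X_i$, this is the plan $\sum_Q\gamma(Q)P(\cdot\,|Q)$, where $Q$ runs over the products of cells. Its entropy relative to $P$ is at most the sum of the Shannon entropies of the partitions.

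Let $N\ge3$, and let all marginals be the standard Cauchy law $\rho$ on $\R$, whose quantile function is $p\mapsto-\cot\pi p$. Denote by $x_{(1)}\ge x_{(2)}$ the two largest coordinates of $x\in\R^N$, and put
\[
\kappa:=\frac N\pi\log(N-1),\qquad S(x):=\sum_ix_i,\qquad T(x):=x_{(1)}+q\,x_{(2)}\ \ge S(x).
\]
The following coupling is familiar in the theory of mixability \cite{WW}. Draw $p$ uniformly in $(0,1/N)$. Give the value $-\cot\pi p$ to one coordinate, chosen uniformly, and the value $\cot\pi qp$ to the other $q$. These values are the quantiles of levels $p<\frac1N$ and $1-qp>\frac1N$, so the resulting law $\gamma_*$ belongs to $\Pi$. Let $\Sigma:=\spt\gamma_*$. On $\Sigma$ we have $x_{(1)}=x_{(2)}$, and $S=q\cot\pi qp-\cot\pi p$ is bounded. On $-\Sigma$ we have $T=S$. Put $B:=\sup_\Sigma|S|$.

\begin{lemma}\label{lem:cauchy}
If $\sigma\in\Pi$ and $T^+\in L^1(\sigma)$, then $\int S\,d\sigma\ge\kappa$. If $\gamma\in\Pi$ is concentrated on $\Sigma$, then $\int S\,d\gamma\le-\kappa$.
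\end{lemma}

\begin{proof}
Let $f_t(x):=\sum_i[x_i]_{-t}^{qt}\le[x_{(1)}]_{-t}^{qt}+q[x_{(2)}]_{-t}^{qt}$. The right-hand side is at most $0$ if $x_{(2)}\le-t$, and at most $T$ otherwise. So $f_t\le T^+$. By Fatou's lemma and the symmetry of $\rho$,
\[
\int S\,d\sigma\ge\limsup_{t\to\infty}\int f_t\,d\sigma=\lim_{t\to\infty}N\int_t^{qt}\rho\big((s,\infty)\big)\,ds=\kappa .
\]
For the second claim, apply the first to the image of $\gamma$ under $x\mapsto-x$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For $N\ge3$ standard Cauchy marginals, the continuous cost
\[
c(x):=\Big(B+\min\big\{T(x),\ S(x)+e^{|x|^2}(x_{(1)}-x_{(2)})\big\}\Big)^+
\]
satisfies \eqref{H}, and
\[
\lim_{\eps\to0}\min_\Pi\cC_\eps-\min_\Pi\int c\,d\gamma=\Theta=\frac{2N}\pi\log(N-1).
\]
\end{theorem}

\begin{proof}
Note that $B+S\le c\le(B+T)^+$. Let $\sigma_0$ be the block approximation, on unit cubes, of the image of $\gamma_*$ under $x\mapsto-x$. The partition of $\R$ into unit intervals has finite entropy for $\rho$. Also $T\le B+N$ $\sigma_0$-a.e., so $c\le K:=2B+N$ $\sigma_0$-a.e. Hence $\sigma_0\in\cF$, and \eqref{H} holds.

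On $\Sigma$ we have $c=B+S$. By Lemma \ref{lem:cauchy},
\begin{equation}\label{eq:cheap}
\int c\,d\gamma\le B-\kappa\qquad\text{for every plan $\gamma$ concentrated on }\Sigma .
\end{equation}

Now let $\sigma\in\cF$, and let $E:=\{e^{|x|^2}(x_{(1)}-x_{(2)})<T-S\}$. Outside $E$ we have $T^+\le c$. At a point of $E$, two coordinates differ by less than $2N|x|e^{-|x|^2}$. Therefore
\[
P\big(E\cap\{k\le|x|<k+1\}\big)\le C(k+1)^Ne^{-k^2}.
\]
Since $T\le N|x|$, it follows that $\int_Ee^{T^+}dP<+\infty$, and \eqref{eq:DV} gives $\int_ET^+d\sigma<+\infty$. Thus $T^+\in L^1(\sigma)$, and Lemma \ref{lem:cauchy} gives $\int c\,d\sigma\ge B+\kappa$. So $V\ge B+\kappa$, and by \eqref{eq:cheap} the gap is at least $2\kappa$.

Finally $T(x)\le x_i^++N\max_{j\ne i}|x_j|$, so $m_i(x_i)\le x_i^++C$. Hence $\Theta\le\frac N\pi\log q^2=2\kappa$. By Corollary \ref{cor:values} the gap is at most $\Theta$.
\end{proof}

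The usual hypothesis in the literature is that $c$ is dominated by a sum of integrable functions. We can now say exactly how far it can be weakened.

\begin{corollary}\label{cor:iff}
Let $N\ge3$, let all marginals equal a law $\nu$ with a positive density on $\R$, and let $h:\R\to[0,+\infty)$ be nondecreasing. The following are equivalent.
\begin{enumerate}
\item $\liminf_{t\to\infty}t\,\nu(h>t)=0$.
\item The value of \eqref{EOT} converges to the value of \eqref{OT} for every continuous cost which satisfies \eqref{H} and $0\le c\le C(1+\sum_ih(x_i))$ for some $C$.
\end{enumerate}
\end{corollary}

\begin{proof}
A cost as in (2) has $m_i\le C'(1+h)$, so (1) gives $\Theta=0$, and (2) follows. Suppose that (1) fails; then $h$ is unbounded. Let $\xi$ be the increasing homeomorphism which sends $\nu$ to $\rho$. For some $\delta>0$ and all large $x$,
\[
\frac\delta{h(x)}\le\nu\big(h>h(x)\big)\le\nu\big((x,\infty)\big)\le\frac1{\pi\xi(x)} .
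\]
So $\xi^+\le C(1+h)$. The cost of Theorem \ref{thm:sharp} is at most $B+N\sum_ix_i^+$. Composed with $\xi$ in each variable, it violates (2).
\end{proof}

The failure affects the plans as well as the values.

\begin{corollary}\label{cor:gauss}
For $N\ge3$ standard Gaussian marginals there is a smooth cost $\R^N\to[0,+\infty)$, satisfying \eqref{H}, for which no cluster point of $(\gamma_\eps)$ as $\eps\to0$ solves \eqref{OT}.
\end{corollary}

\begin{proof}
After a smooth change of each variable we may work with Cauchy marginals. With $c,K,\sigma_0$ as in the proof of Theorem \ref{thm:sharp}, set
\[
c':=(c-K)^++\frac\kappa2\min\{1,\operatorname{dist}(\cdot,\Sigma)\}.
\]
This cost vanishes exactly on $\Sigma$, and $\int c'd\sigma_0\le\kappa/2$. As $c'-c$ is bounded and continuous, the corresponding $\Gamma$-limit is $\cC_0'(\gamma)=\cC_0(\gamma)+\int(c'-c)\,d\gamma$. Since $\cC_0\ge B+\kappa$, \eqref{eq:cheap} shows that $\cC_0'\ge2\kappa$ on the plans concentrated on $\Sigma$. So there is $\eta\in(0,\kappa]$ such that $\int c'd\gamma\ge\eta$ on the compact set $\{\cC_0'\le\kappa\}$.

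Choose a smooth $c''$ with $c'\le c''\le c'+\eta/2$. Its transport value is at most $\eta/2$. Its $\Gamma$-limit is at least $\cC_0'$, and is at most $\kappa$ at $\sigma_0$. So the cluster points of its entropic plans lie in $\{\cC_0'\le\kappa\}$, and they cost at least $\eta$.
\end{proof}

\section{Limits which are not transport problems}\label{sec:univ}

A transport functional is affine, whereas $\cC_0$ is a priori only convex, nonnegative and lower semicontinuous. We show that nothing more can be said in general. Let $\cQ:=[0,1]^{\N}$ be the Hilbert cube, with points $t=(t_1,t_2,\dots)$.

\begin{theorem}\label{thm:univ}
Let $G:\cQ\to[0,+\infty]$ be convex and lower semicontinuous. There are smooth probability densities $\rho_1,\rho_2,\rho_3$ on $\R$ and a smooth even function $w:\R\to[0,+\infty)$ such that the cost
\[
c(x)=w(x_1-x_2)+w(x_1-x_3)+w(x_2-x_3)
\]
satisfies \eqref{H}, the value of \eqref{OT} is $0$, and:
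\begin{enumerate}
\item there is a continuous affine injection $t\mapsto\gamma^t$ of $\cQ$ into the set of optimal plans with $\cC_0(\gamma^t)=G(t)$ for all $t$;
\item $\cC_0(\gamma)\ge\inf G$ for every optimal plan $\gamma$.
\end{enumerate}
\end{theorem}

If $G$ is not affine, $\cC_0$ is therefore not of the form $\int c'\,d\gamma$ for any $c'$. If $G\equiv+\infty$, no cluster point of the entropic plans is optimal.

The proof encodes an infinite linear system in the marginal constraints. General plans see all its bounded solutions, while plans in $\cF$ see only those which vanish at infinity. The encoding of finite linear programs as three-marginal transport problems is due to De Loera and Onn \cite{DO}. The cycles of triangles used below come from the NP-completeness proof for three-dimensional matching \cite{GJ}.

\begin{proof}
\underline{Step 1}: a linear system. The set $\mathcal G:=\{(t,g):G(t)\le g\le+\infty\}$ is nonempty and compact in $\cQ\times[0,+\infty]$. Choose a sequence $(p^k,g_k)_{k\ge0}$ in $\cQ\times(0,+\infty)$ whose set of cluster points is $\mathcal G$, with $p_j^k\in2^{-k}\Z$ for all $j$ and $p_j^k=0$ for $j>k$. To get one, repeat each term of a dense sequence in $\mathcal G$ infinitely often, and perturb. Put $p_0^k:=1$.

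The unknowns are $y_{j,k}\in[0,1]$ for $0\le j\le k$, and $r_k\in[0,1]$ for $k\ge0$. The equations are
\begin{equation}\label{eq:system}
E_{j,k}:\qquad y_{j,k}-y_{j,k+1}-p_j^k\,r_k=0,\qquad0\le j\le k .
\end{equation}
We write $y=(y_\alpha)$ for the family of all unknowns, including the $r_k$. We say that $y_{j,k}$, $r_k$ and $E_{j,k}$ have \emph{level} $k$. An unknown of level $k$ gets the weight $\mu_\alpha:=\mu\,4^{-k}$, with $\mu>0$ fixed below. Multiplied by $\mu\,2^{-k}$, the equation $E=E_{j,k}$ reads $\sum_\alpha n_{E\alpha}\,\mu_\alpha y_\alpha=0$, with the integer coefficients $2^k$, $-2^{k+2}$ and $-2^kp_j^k$. Let $L_\alpha:=1+\sum_E|n_{E\alpha}|$, which is $O((k+1)2^k)$ at level $k$. Fix $\mu$ so that $\sum_\alpha3L_\alpha\mu_\alpha=1$.

\underline{Step 2}: a discrete transport problem. For each $\alpha$ take a cycle of new vertices $a_l$, $l\in\Z/6L_\alpha\Z$, and the \emph{triangles} $e_l^\alpha:=\{a_l,a_{l+1},b_l\}$. The apexes $b_l$ are chosen as follows.
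\begin{itemize}
\item For $l\equiv1\pmod3$, $b_l=b_{l+1}$ is a new vertex, used nowhere else.
\item There remain $L_\alpha$ odd and $L_\alpha$ even indices, all divisible by $3$. Each equation $E$ is a vertex. It is the apex for $|n_{E\alpha}|$ of these indices, which are odd if $n_{E\alpha}>0$ and even if $n_{E\alpha}<0$.
\item All other indices have as apex one vertex $o$, common to all cycles.
\end{itemize}
Let $\cV_1$, $\cV_2$ and $\cV_3$ be the sets of odd cycle vertices, of even cycle vertices, and of apexes. The new vertices of $\alpha$ have the level of $\alpha$, and $o$ has level $0$. Two vertices are \emph{adjacent} if they lie in a common triangle. Since $b_{l-1}\ne b_{l+1}$ for all $l$,
\begin{equation}\label{eq:conformal}
\text{a triple of $\cV_1\times\cV_2\times\cV_3$ with pairwise adjacent vertices is a triangle.}
\end{equation}

Define a probability measure $\pi_y$ on the triangles by
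\[
\pi_y(e_l^\alpha):=\mu_\alpha y_\alpha\quad(l\text{ odd}),\qquad\pi_y(e_l^\alpha):=\mu_\alpha(1-y_\alpha)\quad(l\text{ even}).
\]
Let $\lambda(v):=\sum_{e\ni v}\pi_0(e)>0$. This is a probability on each $\cV_i$. It has finite Shannon entropy, because level $k\ge1$ contains $O(k^22^k)$ vertices, of total mass $O(k^22^{-k})$. The difference $\sum_{e\ni v}\pi_y(e)-\lambda(v)$ vanishes at the new vertices, and equals $\sum_\alpha n_{E\alpha}\mu_\alpha y_\alpha$ at $v=E$. Its sum over $\cV_3$ is $0$. Hence $\pi_y$ has the marginals $\lambda$ whenever $y$ solves \eqref{eq:system}.

\underline{Step 3}: the marginals and the cost. Place the vertices at distinct points $z_v\in\{10\cdot2^n:n\in\N\}$. The differences $z_v-z_{v'}$, $v\ne v'$, are distinct multiples of $10$. Fix a smooth probability density $\varphi$ supported in $[-1,1]$, and put
\[
\rho_i:=\sum_{v\in\cV_i}\lambda(v)\,\varphi(\cdot-z_v).
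\]
The \emph{cell} of a triple $(v_1,v_2,v_3)$ consists of the points $x_i=z_{v_i}+\xi_i$ with $|\xi_i|\le1$. For $v,v'$ in different sets $\cV_i$ and $|\xi|\le2$, we prescribe $w(z_v-z_{v'}+\xi)$ to be:
\begin{itemize}
\item $M_k$, if $v,v'$ are not adjacent and $k$ is the larger of their levels, where the increasing sequence $M_k\ge1$ is chosen in Step 5;
\item $e^{8^k}\xi^2$, if $\{v,v'\}=\{a_1,a_2\}$ in the cycle of some $y_{j,k}$;
\item $e^{8^k}\xi^2+g_k/\mu_\alpha$, if $\{v,v'\}=\{a_1,a_2\}$ in the cycle $\alpha$ of $r_k$;
\item $1$, if $\{v,v'\}=\{a_0,a_1\}$ in the cycle of $y_{0,0}$;
\item $0$, for all other adjacent pairs.
\end{itemize}
The intervals involved are uniformly separated, so these values extend to a smooth even function $w\ge0$.

\underline{Step 4}: the upper bound. For a solution $y$ of \eqref{eq:system} define $\Gamma_y\in\Pi$ as follows. It gives mass $\pi_y(e)$ to the cell of each triangle $e$. In that cell the $\xi_i$ are independent with density $\varphi$, except that $\xi_2=\xi_1$ in the cells of the triangles $e_1^\alpha$. The map $y\mapsto\Gamma_y$ is affine, injective, and continuous for the product topology, and
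\[
\int c\,d\Gamma_y=\mu(1-y_{0,0})+\sum_kg_kr_k .
\]
If $y$ has finitely many nonzero entries, $\Gamma_y$ is singular in finitely many cells only. Replacing it in those cells by finer and finer block approximations, we get plans in $\cF$ which converge to $\Gamma_y$ together with their costs. So \eqref{H} holds, and $\cC_0(\Gamma_y)\le\int c\,d\Gamma_y$ for such $y$.

For $t\in\cQ$ put $t_0:=1$, and let $y(t)$ be the solution with $y_{j,k}=t_j$ and $r_k=0$. The plan $\gamma^t:=\Gamma_{y(t)}$ has cost $0$, so it is optimal. Let $y^n$ be the solution with $r_n=1$, with $y_{j,k}=p_j^n$ for $j\le k\le n$, and with all other entries zero. Then $\cC_0(\Gamma_{y^n})\le g_n$. Along a subsequence $(p^n,g_n)\to(t,G(t))$, and then $y^n\to y(t)$. By lower semicontinuity, $\cC_0(\gamma^t)\le G(t)$.

\underline{Step 5}: two estimates. For $\sigma\in\Pi$ let $\sigma(e)$ be the mass of the cell of $e$, and put $y_\alpha(\sigma):=\sigma(e_1^\alpha)/\mu_\alpha$. Let $\delta_{j,k}(\sigma)$ be the left-hand side of \eqref{eq:system} at $y(\sigma)$. These are continuous functions of $\sigma$. We claim that the $M_k$ can be chosen so that
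\begin{equation}\label{eq:defect}
|\delta_{j,k}(\sigma)|\le2^{-k}\int c\,d\sigma\qquad\text{for all }\sigma\in\Pi .
\end{equation}
Let $W$ consist of the vertex $E_{j,k}$ and the cycle vertices of $y_{j,k}$, $y_{j,k+1}$ and $r_k$. Let $\beta$ be the total $\sigma$-mass of the triples which meet $W$ and are not triangles. On these three cycles the marginal constraints give $|\sigma(e_{l-1}^\alpha)+\sigma(e_l^\alpha)-\mu_\alpha|\le\beta$, and hence $|\sigma(e_l^\alpha)-\pi_{y(\sigma)}(e_l^\alpha)|\le6L_\alpha\beta$. The constraint at $E_{j,k}$ then gives $|\delta_{j,k}(\sigma)|\le C_k\beta$, where $C_k$ depends only on Steps 1 and 2.

By \eqref{eq:conformal}, a triple counted in $\beta$ contains a non-adjacent pair. If this pair does not meet $W$, both its vertices are adjacent to the third one, which lies in $W$. One of the two is a cycle vertex, and it then has level at least $k$. So in all cases the pair has a vertex of level at least $k$, and $\beta\le M_k^{-1}\int c\,d\sigma$. Taking $M_k\ge2^kC_k$ proves \eqref{eq:defect}.

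The entropy enters only in the second estimate:
\begin{equation}\label{eq:decay}
\lim_{k\to\infty}y_{j,k}(\sigma)=0\qquad\text{for all }\sigma\in\cF\text{ and all }j .
\end{equation}
Let $\alpha$ be the index of $y_{j,k}$, and let $A$ be the part of the cell of $e_1^\alpha$ where $|\xi_1-\xi_2|\le e^{-8^k/4}$. Then $P(A)\le Ce^{-8^k/4}$, and \eqref{eq:DV} with $f=\frac{8^k}4\mathbf 1_A$ gives $\sigma(A)\le C_\sigma8^{-k}$. On the rest of the cell $c\ge e^{8^k/2}$. So $\sigma(e_1^\alpha)=O(8^{-k})$, while $\mu_\alpha=\mu\,4^{-k}$. This proves \eqref{eq:decay}.

\underline{Step 6}: the lower bound. Let $\gamma$ be an optimal plan. Its cost is $0$, so it charges only triangles, and $r_k(\gamma)=0$, $y_{0,0}(\gamma)=1$ and $\delta_{j,k}(\gamma)=0$. Put $t_j:=y_{j,j}(\gamma)$. We show that $\cC_0(\gamma)\ge G(t)$, which completes the proof of (1) and (2).

Let $\sigma_n\in\cF$ converge to $\gamma$ with bounded costs. Summing over $k$ and using \eqref{eq:decay}, we get
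\[
y_{j,j}(\sigma_n)-\sum_{k\ge0}p_j^k\,r_k(\sigma_n)=\sum_{k\ge j}\delta_{j,k}(\sigma_n),\qquad j\ge0 .
\]
The right-hand side tends to $0$ as $n\to\infty$, by \eqref{eq:defect} and dominated convergence. Consider the measures $\sum_kr_k(\sigma_n)\,\delta_{(p^k,g_k)}$ on $\cQ\times[0,+\infty]$. By the case $j=0$, their masses tend to $1$. Each of their cluster points $\omega$ is concentrated on $\mathcal G$, because $r_k(\sigma_n)\to0$ for each $k$. By the cases $j\ge1$, the marginal of $\omega$ on $\cQ$ has barycenter $t$. Jensen's inequality gives $\int g\,d\omega(p,g)\ge\int G(p)\,d\omega(p,g)\ge G(t)$. Therefore
\[
\liminf_{n\to\infty}\int c\,d\sigma_n\ge\liminf_{n\to\infty}\sum_kg_k\,r_k(\sigma_n)\ge G(t).\qedhere
\]
\end{proof}

\appendix

\section{Essential relaxation along boxes}\label{app}

A property holds \emph{quasi-everywhere} (q.e.) if it holds on a box whose sides have full measure. It then holds $\gamma$-a.e.\ for every $\gamma\in\Pi$. We call $f:X\to(-\infty,+\infty]$ \emph{box-semicontinuous} if each set $\{f>t\}$ is a countable union of boxes. Lower semicontinuous functions and Borel functions of a single variable have this property. It is preserved by finite sums and countable suprema.

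\begin{lemma}\label{lem:lsc}
If $f\ge0$ is box-semicontinuous, then $\gamma\mapsto\int f\,d\gamma$ is lower semicontinuous on $\Pi$.
\end{lemma}

\begin{proof}
Let $Q=\prod_iA_i$ be a box. Approximating each $\mathbf 1_{A_i}$ in $L^1(\rho_i)$ by continuous functions with values in $[0,1]$, we see that $\gamma\mapsto\gamma(Q)$ is a uniform limit of continuous functions on $\Pi$. A countable union of boxes is also a countable disjoint union of boxes, so $\gamma\mapsto\gamma(f>t)$ is lower semicontinuous. Integrate in $t$ and use Fatou's lemma.
\end{proof}

\begin{theorem}\label{thm:hat}
For every Borel $c:X\to[0,+\infty]$ there is a box-semicontinuous $\hat c\ge0$, unique up to equality q.e., such that:
\begin{enumerate}
\item $\hat c\le c$ $P$-a.e.;
\item if $f$ is box-semicontinuous and $f\le c$ $P$-a.e., then $f\le\hat c$ q.e.
\end{enumerate}
If $c$ is continuous, then $\hat c=c$ q.e.
\end{theorem}

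\begin{proof}
For rational $t>0$ let $\mathcal B_t$ be the family of boxes on which $c\ge t$ $P$-a.e. It is separable for the pseudo-distance $\sum_i\rho_i(A_i\triangle A_i')$. Let $U_t$ be the union of a countable dense subfamily, and put $\hat c:=\sup_tt\,\mathbf 1_{U_t}$. This function is box-semicontinuous and satisfies (1).

Given $Q=\prod_iA_i\in\mathcal B_t$, take boxes $\prod_iA_i^n$ in the dense subfamily whose distances to $Q$ are summable. By the Borel--Cantelli lemma, $\rho_i$-a.e.\ point of $A_i$ lies in $A_i^n$ for all large $n$. So q.e.\ point of $Q$ lies in $U_t$. If $f$ is as in (2), then $\{f>t\}$ is a countable union of members of $\mathcal B_t$. This proves (2), and uniqueness follows.

Let $c$ be continuous. Then $c\le\hat c$ q.e., by (2). If $\prod_iA_i\in\mathcal B_t$, then $c\ge t$ everywhere on $\prod_i\spt(\rho_i|_{A_i})$, and this set contains q.e.\ point of $\prod_iA_i$. Hence $\hat c\le c$ q.e.
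\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} M. Beiglb\"ock and A. Pratelli, \emph{Duality for rectified cost functions}, Calc. Var. Partial Differential Equations 45 (2012).

\bibitem{BGN} E. Bernton, P. Ghosal and M. Nutz, \emph{Entropic optimal transport: geometry and large deviations}, Duke Math. J. 171 (2022).

\bibitem{BL} J. M. Borwein and A. S. Lewis, \emph{Decomposition of multivariate functions}, Canad. J. Math. 44 (1992).

\bibitem{BDK} C. Brizzi, L. De Pascale and A. Kausamo, \emph{A regularized transportation cost stemming from entropic approximation}, arXiv:2501.03906.

\bibitem{CDPS} G. Carlier, V. Duval, G. Peyr\'e and B. Schmitzer, \emph{Convergence of entropic schemes for optimal transport and gradient flows}, SIAM J. Math. Anal. 49 (2017).

\bibitem{Csi} I. Csisz\'ar, \emph{$I$-divergence geometry of probability distributions and minimization problems}, Ann. Probab. 3 (1975).

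\bibitem{DM} G. Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{DO} J. A. De Loera and S. Onn, \emph{All linear and integer programs are slim 3-way transportation programs}, SIAM J. Optim. 17 (2006).

\bibitem{Int} \emph{Entropy optimal transport with integrable costs: duality and convergence of the Sinkhorn algorithm}, preprint, arXiv:2612.50181.

\bibitem{EKS} J. A. Erdos, A. Katavolos and V. S. Shulman, \emph{Rank one subspaces of bimodules over maximal abelian selfadjoint algebras}, J. Funct. Anal. 157 (1998).

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{GKR} A. Gerolin, A. Kausamo and T. Rajala, \emph{Multi-marginal entropy-transport with repulsive cost}, Calc. Var. Partial Differential Equations 59 (2020).

\bibitem{Gwo} M. Gwozdz, \emph{Entropic optimal transport need not select a zero-temperature limit}, arXiv:2607.16881.

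\bibitem{Leo} C. L\'eonard, \emph{From the Schr\"odinger problem to the Monge--Kantorovich problem}, J. Funct. Anal. 262 (2012).

\bibitem{NP} L. Nenna and P. Pegon, \emph{Convergence rate of entropy-regularized multi-marginal optimal transport costs}, Canad. J. Math.

\bibitem{Nutz} M. Nutz, \emph{Introduction to Entropic Optimal Transport}, lecture notes, Columbia University.

\bibitem{NW} M. Nutz and J. Wiesel, \emph{Entropic optimal transport: convergence of potentials}, Probab. Theory Related Fields 184 (2022).

\bibitem{Pet} M. Petrache, \emph{Cyclically monotone non-optimal $N$-marginal transport plans and Smirnov-type decompositions for $N$-flows}, ESAIM Control Optim. Calc. Var. 26 (2020).

\bibitem{PRWW} G. Puccetti, P. Rigo, B. Wang and R. Wang, \emph{Centers of probability measures without the mean}, J. Theoret. Probab. 32 (2019).

\bibitem{Sim} G. Simons, \emph{An unexpected expectation}, Ann. Probab. 5 (1977).

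\bibitem{WW} B. Wang and R. Wang, \emph{The complete mixability and convex minimization problems with monotone marginal densities}, J. Multivariate Anal. 102 (2011).

\end{thebibliography}

\end{document}
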